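# Markovian Slicing with Bounded Memory: The Optimal Variance of Dependent Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian sliced Wasserstein (MSW) distances replace independent projecting directions by a Markov chain, as a cheap substitute for full orthogonalization. We ask how much Monte Carlo variance a rotation-invariant chain can remove if it remembers only $m$ vectors of $\mathbb R^d$. For quadratic integrands, the smallest possible ratio to the variance of independent sampling is exactly
$$\rho_{d,m}=\frac{(d-m)(d-m-1)}{d(d-1)}.$$
It is attained asymptotically by a sliding-window chain, which strictly improves on orthogonal blocks with the same memory. For arbitrary input measures and $m\le d/8$, the same formula holds up to $\mathcal O(m/d)$ times the Poincaré deficit of the integrand, and for $p=2$ it is the exact minimax constant. For first-order chains there is no error term: no input allows a saving of more than $2/d$. Finally, improving the Monte Carlo rate is possible with $d-1$ stored vectors and impossible with $d-2$.

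## 1 Introduction

The sliced Wasserstein (SW) distance [4] averages one-dimensional transport costs over the unit sphere. In practice the average is taken over finitely many random directions. Each direction costs a projection and a sort, so the variance per direction determines the cost of a given accuracy.

Several methods reduce this variance. Rowland et al. [17] draw orthogonal blocks of directions. Petrovic, Bardenet and Desolneux [15] compute the variance of that estimator in spherical harmonics, and Clément and Steinerberger [5] extend the analysis to randomly rotated spherical designs. Quasi-Monte Carlo points [12] and control variates [11] are also available. These works analyze particular estimators, and they place no limit on what the sampler stores.

Nguyen, Ren and Ho [13] propose to limit it. In their MSW distance, each direction depends only on the preceding one. Their orthogonal-based chain (oMSW) makes consecutive directions perpendicular, and they observe that an orthogonal block is the fully autoregressive version of this rule. This suggests a question that, to our knowledge, has not been asked: *how much variance can be removed by remembering $m$ directions, and which chain removes the most?*

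There are many competitors. A chain may change its transition over time, keep some vectors forever, or spread a long design across the subspace that it remembers. Its correlations need not decay, so bounds on individual covariances do not control the variance. We instead construct, for each chain, a martingale that has small norm and is well correlated with every sample.

**Contribution.** We obtain three results.

1. We prove lower bounds for all rotation-invariant chains with memory $m$, valid for every chain length, every order $p$ and every pair of measures. The bound on the quadratic part of the integrand is the exact constant $\rho_{d,m}$.
2. We show that a sliding-window chain attains this constant and is minimax optimal for $m\le d/8$. Among first-order chains, oMSW is asymptotically optimal for every input, up to a factor $1+\mathcal O(d^{-2})$.
3. We show that the memory needed to improve the Monte Carlo rate is exactly $d-1$.

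**Organization.** Section 2 recalls the estimators and their variance. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. Appendix A develops two tools, and Appendix B contains the proofs.

**Notation.** Throughout, $d\ge3$, $p\ge1$, and $\mu,\nu$ are probability measures on $\mathbb R^d$ with finite $p$-th moments. We write $(a)_j=a(a+1)\cdots(a+j-1)$. The polynomial $P_k$ is the Gegenbauer polynomial of $\mathbb S^{d-1}$ normalized by $P_k(1)=1$. A *form* is a homogeneous polynomial.

## 2 Background

**Sliced Wasserstein distance.** Let $g(\theta)=W_p^p(\theta\sharp\mu,\theta\sharp\nu)$, where $\theta\sharp\mu$ is the image of $\mu$ under $x\mapsto\theta\cdot x$. The function $g$ is even and Lipschitz [3], and its mean under the uniform law is $\mathrm{SW}_p^p(\mu,\nu)$. Write $g=\mathrm{SW}_p^p+\sum_{j\ge1}g_j$, where $g_j$ is a spherical harmonic of degree $2j$. Under the uniform law, with $\nabla$ the spherical gradient, define
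$$\mathcal V(g)=\operatorname{Var}g=\sum_{j\geq 1}\|g_j\|_2^2,\qquad 
\mathcal E(g)=\frac{\mathbb E|\nabla g|^2}{2d}=\sum_{j\geq 1} j\Big(1+\frac{2j-2}{d}\Big)\|g_j\|_2^2 .$$
Thus $\mathcal V(g)\le\mathcal E(g)\le \operatorname{Lip}(g)^2/(2d)$, which is the scale of the Monte Carlo error bounds in [14]. The *Poincaré deficit* is
$$\mathcal D(g)=\mathcal E(g)-\mathcal V(g)\ \ge\ \sum_{j\ge2}(j-1)\|g_j\|_2^2. \tag{1}$$
It vanishes exactly when $g$ is a quadratic form.

**Markovian sliced Wasserstein distance.** MSW [13] is the $p$-th root of the expectation of $\frac1T\sum_{t=1}^Tg(\theta_t)$ along a Markov chain $\theta_1,\dots,\theta_T$. We study the variance per projection,
$$\Sigma_T=T\operatorname{Var}\Big[\frac1T\sum_{t=1}^Tg(\theta_t)\Big].$$
Independent uniform directions give $\Sigma_T=\mathcal V(g)$.

**Variance under rotation invariance.** If the joint law of the directions is invariant under $O(d)$, the Funk–Hecke formula gives (see [5, 15, 16])
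$$\Sigma_T=\sum_{j\ge1}v_j\|g_j\|_2^2,\qquad v_j=\frac1T\sum_{s,t=1}^T\mathbb E\,P_{2j}(\theta_s\cdot\theta_t)\ge0. \tag{2}$$

## 3 Markovian Slicing with Bounded Memory

We define the class of chains and give lower bounds in Section 3.1. Section 3.2 describes chains that meet these bounds, and Section 3.3 locates the memory at which the rate changes.

### 3.1 Definitions and Lower Bounds

**Definition 1.** Let $1\le m\le d-1$, and let $G_1,\dots,G_T$ be independent standard Gaussian vectors. An *isotropic chain with memory $m$* stores an orthonormal list $B_t$ of at most $m$ vectors, with $B_0$ empty. At step $t$, let $\xi_t$ be the normalized projection of $G_t$ onto $B_{t-1}^\perp$. The unit vector $\theta_t$ and the vectors of $B_t$ are linear combinations of $B_{t-1}$ and $\xi_t$. The collection of all coefficients is the *program*. It may be random, but it is independent of $G_1,\dots,G_T$.

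The program may be tailored to $\mu$ and $\nu$, and its size is not restricted. Running $L$ independent chains in succession gives another chain with the same memory.

**Proposition 1.** (i) Suppose that each $\theta_t$ is drawn from a transition $\sigma_t(\cdot\mid\theta_{t-m},\dots,\theta_{t-1})$ that commutes with $O(d)$, where nonpositive indices are omitted. Then $(\theta_t)$ has the law of an isotropic chain with memory $m$.

(ii) Every isotropic chain has an $O(d)$-invariant law. In particular, its MSW distance equals SW, and (2) holds.

Appendix B.1 contains the proof. All isotropic chains therefore estimate the same number without bias, and we compare them by variance. We write
$$\rho=\rho_{d,m}=\frac{(d-m)(d-m-1)}{d(d-1)}=\frac{\dim O(d-m)}{\dim O(d)}\ \ge\ 1-\frac{2m}d .$$

**Theorem 1 (Quadratic part).** Let $m\le d-2$. There are constants $c_j>0$ depending only on $d,m,j$, with $c_1=\rho$, such that every isotropic chain with memory $m$ satisfies $v_j\ge c_j$. Hence, for every $T$,
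$$\Sigma_T\ \ge\ \sum_{j\geq 1} c_j\|g_j\|_2^2\ \ge\ \rho\,\|g_1\|_2^2 .$$
The same bounds hold for $T\operatorname{Var}[\sum_tw_tg(\theta_t)]$ with any deterministic weights that sum to one.

See Appendix B.2 for the proof. The last assertion covers the burning and thinning of [13]. The next theorem gives a much stronger bound on the higher degrees when $m/d$ is small.

**Theorem 2 (All inputs).** Let $m\le d-2$. Every isotropic chain with memory $m$ satisfies $v_j\ge1-10(j-1)m/d$ for all $j\ge2$. Hence, for every $T$, $p$, $\mu$ and $\nu$,
$$\Sigma_T\ \ge\ \mathcal V(g)-(1-\rho)\|g_1\|_2^2-\frac{10m}{d}\mathcal D(g)\ \ge\ \mathcal V(g)-\frac{10m}d\mathcal E(g).$$

We prove this in Appendix B.3. Removing a fixed fraction of $\mathcal E(g)$ thus requires memory proportional to $d$, however long the chain runs.

### 3.2 Optimal Choices of Transition

**Sliding-window transition.** Draw $\theta_t$ uniformly among the unit vectors orthogonal to the last $m$ directions. A step costs $\mathcal O(md)$ operations, and the case $m=1$ is oMSW.

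**Theorem 3 (Sliding window).** For this chain:

(i) if $m\le d-2$, then $v_1\to\rho$ as $T\to\infty$;

(ii) if $m\le d/8$, then $|v_j-1|\le14m/d^2$ for all $j\ge2$ and all $T$.

**Corollary 1 (Optimal variance).** Let $\Sigma_T^*$ be the infimum of $\Sigma_T$ over isotropic chains with memory $m$.

(i) If $m\le d-2$ and $g$ is quadratic, then $\Sigma_T^*\to\rho\,\mathcal V(g)$.

(ii) If $m\le d/8$, then for all $p,\mu,\nu$, as $T\to\infty$,
$$-\frac{10m}d\mathcal D(g)\ \le\ \Sigma_T^*-\rho\,\mathcal V(g)\ \le\ \frac{4m}d\mathcal D(g)+o(1).$$

(iii) If $m\le d/8$ and $p=2$, then
$$\lim_{T\to\infty}\ \inf_{\text{chains}}\ \sup_{\mu,\nu:\ \mathcal E(g)>0}\ \frac{\Sigma_T}{\mathcal E(g)}=\rho .$$

The sliding window achieves the upper bound in each case.

Both statements are proved in Appendix B.4.

**First-order transitions.** For the first-order structure of [13], the deficit is not needed.

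**Theorem 4 (First-order chains).** Every first-order Markov chain with uniform prior and transitions commuting with $O(d)$ satisfies
$$\Sigma_T\ge(1-2/d)\,\mathcal V(g)\qquad\text{for all }T,p,\mu,\nu .$$
Moreover, $\limsup_{n\to\infty}\Sigma_n^{\mathrm{oMSW}}\le(1+C/d^2)\,\Sigma_T$ for a universal constant $C$.

Appendix B.5 gives the proof. In high dimension, no other isotropic first-order transition can improve appreciably on oMSW, or on independent sampling.

### 3.3 The Memory Threshold

**Theorem 5 (Threshold).** (i) If $m\le d-2$ and $g$ is not constant, then $\inf_T\Sigma_T^*>0$.

(ii) If $m=d-1$ and $T=d-1+2^{\ell(d-1)}$ with $\ell\ge1$, there is an isotropic chain, independent of the inputs, with
$$\Sigma_T\le C_d\operatorname{Lip}(g)^2\,T^{-2/(d-1)}\log T.$$

The chain in (ii), constructed in Appendix B.6, stores linear combinations as Definition 1 allows.

## 4 Examples

**Location and scale.** Let $p=2$ and let $\nu$ be the image of $\mu$ under $x\mapsto ax+b$ with $a>0$. Then $g(\theta)=\mathbb E_{X\sim\mu}[(\theta\cdot((a-1)X+b))^2]$ is quadratic. The same kind of integrand appears in stochastic trace estimation [8].

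Independent orthogonal blocks of size $m+1$ use memory $m$ and have $v_1=1-m/(d-1)$. The sliding window multiplies this by a further factor $1-m/d$. For $d=100$, the limiting values of $\Sigma_T/\mathcal V(g)$ are as follows.

| Memory $m$ | 1 | 10 | 50 | 90 |
|---|---|---|---|---|
| Orthogonal blocks [17] | 0.990 | 0.899 | 0.495 | 0.091 |
| Sliding window (optimal) | 0.980 | 0.809 | 0.247 | 0.009 |

The comparison is at equal memory. The sliding window performs about twice as many orthogonalizations.

**Designs in a subspace.** The bound $v_j\ge\rho$ does not hold for all $d,m,j$. Take $d=26$ and $m=24$. Output the $98280$ lines through the minimal vectors of the Leech lattice, placed in a random $24$-dimensional subspace. These vectors form a spherical $11$-design [6], so formula (4) below gives
$$v_5=98280\,\frac{(1/2)_5\,(1)_5}{(25/2)_5\,(12)_5}\approx0.00106<\frac1{325}=\rho_{26,24}.$$

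## 5 Conclusion

For rotation-invariant slicing with $m$ stored vectors, the best variance factor on quadratic integrands is $\rho_{d,m}$, and a sliding window attains it. For $m\le d/8$ the same constant is minimax, and it governs general inputs up to the deficit term. We do not know whether that term can be dropped when $2\le m\le cd$ for a small constant $c$. Our results do not cover samplers with a preferred coordinate system, or the input-aware chains of [13], which estimate a different quantity.

---

# Supplement

## A Additional Materials

Fix $k=2j\geq 2$, and let $\mathcal H$ be the space of harmonic forms of degree $k$ on $\mathbb R^d$. For a unit vector $x$, let $Z_x\in\mathcal H$ equal $P_k(x\cdot\theta)$ at unit vectors $\theta$. Scale the $L^2$ inner product on $\mathcal H$ so that $\langle h,Z_x\rangle=h(x)$. Then $\|Z_x\|=1$ and
$$Tv_j=\mathbb E\|S\|^2,\qquad S=\sum_{t=1}^TZ_{\theta_t}.$$
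We use the value $P_k(0)=(-1)^j(\frac12)_j/(\frac{d-1}2)_j$. For a form $f$, let $\|f\|_F$ be the Frobenius norm of its symmetric coefficient tensor. On $\mathcal H$, the norms $\|\cdot\|$ and $\|\cdot\|_F$ are proportional [1, Chapter 5].

### A.1 Harmonic Extension from a Subspace

**Lemma 1.** Let $V\subset\mathbb R^d$ have dimension $r\le d-1$, let $N=d-r$, and let $f$ be a form of degree $k$ on $V$.

(a) Exactly one element $\operatorname{Ext}f$ of $\mathcal H$ extends $f$ and is invariant under $O(V^\perp)$. At a point with component $y$ in $V$ and distance $|z|$ from $V$, its value is
$$\operatorname{Ext}f(y,z)=\sum_{l=0}^j\frac{(-z^2/4)^l}{l!\,(N/2)_l}\,\Delta^lf(y). \tag{3}$$
The average of any $h\in\mathcal H$ over $O(V^\perp)$ is $\operatorname{Ext}(h|_V)$. We write $\|f\|_*=\|\operatorname{Ext}f\|$.

(b) For $f(y)=|y|^k$,
$$\|f\|_*^2=b_r:=\frac{(\frac{d-1}2)_j\,(\frac r2)_j}{(\frac12)_j\,(\frac{d-r}2)_j}.$$

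(c) For every $f$,
$$\|f\|_*^2\le\frac{(\frac{d-1}2)_j}{(\frac{d-r}2)_j}\,\|f\|_F^2.$$

(d) If $|f(y)|\le a|y|^k$ on $V$ and $(2j-1)r/N\le\varepsilon\le1$, then
$$|\operatorname{Ext}f(y,z)-f(y)|\le a\varepsilon\big((|y|^2+z^2)^j-|y|^{2j}\big).$$

*Proof.* (a) An invariant form can be written $\sum_lf_l(y)|z|^{2l}$. In $\mathbb R^N$ we have $\Delta|z|^{2l}=4l(l-1+N/2)|z|^{2l-2}$. Harmonicity therefore means $4l(l-1+N/2)f_l=-\Delta f_{l-1}$, which gives (3) and uniqueness. The average of $h$ is harmonic, invariant and equal to $h$ on $V$, so it is $\operatorname{Ext}(h|_V)$.

The remaining claims are trivial for $r=0$, so assume $r\ge1$.

(b) Let $A$ be the average of $Z_x$ over unit vectors $x\in V^\perp$. It is invariant and equals $P_k(0)|y|^k$ on $V$, so $A=P_k(0)\operatorname{Ext}f$. By the reproducing property, $\|A\|^2$ is the value of $A$ on the unit sphere of $V^\perp$. Since $\Delta^j|y|^{2j}=4^jj!\,(r/2)_j$, formula (3) gives
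$$\|A\|^2=|P_k(0)|\,\frac{(r/2)_j}{(N/2)_j}. \tag{4}$$
Divide by $P_k(0)^2$.

(c) Use the Fischer norm $[f]^2=(\deg f)!\,\|f\|_F^2$. Monomials are orthogonal for it, it is multiplicative on products in disjoint variables, and the adjoint of $\Delta$ is multiplication by $|y|^2$. The terms of (3) are orthogonal and $[|z|^{2l}]^2=4^ll!\,(N/2)_l$, so
$$[\operatorname{Ext}f]^2=\sum_{l=0}^j\frac{[\Delta^lf]^2}{4^l\,l!\,(N/2)_l}.$$
Consider forms of even degree $n$ on $V$. The operator $\Delta^*\Delta=|y|^2\Delta$ acts on $|y|^{n-s}h$, with $h$ harmonic of even degree $s$, by the eigenvalue $n(n+r-2)-s(s+r-2)$. Its largest eigenvalue thus belongs to $|y|^n$. Also, $\Delta$ maps $|y|^n$ to a multiple of $|y|^{n-2}$.

It follows that $f=|y|^k$ maximizes every ratio $[\Delta^lf]/[f]$, and hence maximizes $\|f\|_*/\|f\|_F$. For this form, $\|f\|_F^2=(r/2)_j/(1/2)_j$. Now apply (b).

(d) By Banach's theorem [2], a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal. Hence
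$$|\Delta^lf(y)|\le a\,r^l\frac{k!}{(k-2l)!}|y|^{k-2l}.$$
For $l\ge1$, the $l$-th term of (3) is therefore bounded in absolute value by
$$a\binom jl z^{2l}|y|^{k-2l}\prod_{i=0}^{l-1}\frac{r(2j-1-2i)}{N+2i}\ \le\ a\varepsilon\binom jlz^{2l}|y|^{k-2l}.$$
Summing over $l$ finishes the proof. ∎

### A.2 A Martingale Lower Bound

Martingale decompositions are a standard tool for asymptotic variances [10]. We need a dual version that assumes neither stationarity nor mixing. Since $v_j$ is an average over programs, it suffices to prove lower bounds for a fixed program. Let $m\le d-2$.

Run the program in $\mathbb R^T$, using the coordinate vector $e_t$ in place of $\xi_t$. This produces deterministic unit vectors $\vartheta_t$ and stored subspaces $V_t\subset\operatorname{span}(e_1,\dots,e_t)$, with $V_0=\{0\}$. Both $\vartheta_t$ and $V_t$ lie in $E_t=V_{t-1}\oplus\mathbb Re_t$.

The actual chain is $\theta_t=J_t\vartheta_t$, where $J_t:E_t\to\mathbb R^d$ is the random isometry that agrees with $J_{t-1}$ on $V_{t-1}$ and sends $e_t$ to $\xi_t$. Formula (3) and the norm $\|\cdot\|_*$ do not depend on how a subspace is embedded in $\mathbb R^d$. We may therefore apply them to forms on $V_t$ and $E_t$.

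**Lemma 2.** For each $t$, let $I_t$ be a form of degree $k$ on $E_t$ that vanishes on $V_{t-1}$. Define forms $U_t$ on $E_t$ by $U_0=0$ and
$$U_t(y+ze_t)=I_t(y+ze_t)+\operatorname{Ext}(U_{t-1}|_{V_{t-1}})(y,z),\qquad y\in V_{t-1}. \tag{5}$$
Then, for all real weights $w_t$,
$$\Big(\sum_tw_tU_t(\vartheta_t)\Big)^2\le\mathbb E\Big\|\sum_tw_tZ_{\theta_t}\Big\|^2\cdot\sum_t\|I_t\|_*^2 .$$

*Proof.* Let $Y_t\in\mathcal H$ be the invariant harmonic extension of $I_t\circ J_t^{-1}$ from $J_tE_t$. Its conditional mean given $G_1,\dots,G_{t-1}$ vanishes on $J_{t-1}V_{t-1}$ and is invariant under the orthogonal group of the complement. By Lemma 1(a), this conditional mean is zero. The $Y_t$ are thus martingale differences, and $Y=\sum_tY_t$ satisfies $\mathbb E\|Y\|^2=\sum_t\|I_t\|_*^2$.

Consider the forms $x\mapsto\mathbb E[(Y_1+\dots+Y_t)(J_tx)]$ on $E_t$. The term $Y_t$ contributes $I_t(x)$. The other terms are evaluated at $J_{t-1}y+z\xi_t$, and averaging over $\xi_t$ is the group average of Lemma 1(a). These forms therefore satisfy (5), so they equal $U_t$.

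For $u>t$, the martingale property gives $\mathbb E\,Y_u(\theta_t)=0$. Hence $\mathbb E\langle Y,Z_{\theta_t}\rangle=U_t(\vartheta_t)$, and the Cauchy–Schwarz inequality gives the claim. ∎

## B Proofs

### B.1 Proof of Proposition 1

**(i)** Let $B_{t-1}$ be the Gram–Schmidt basis of the span of the last $m$ directions. Write $\theta_t=B_{t-1}a+b\xi$, with $b\ge0$ and $\xi$ a unit vector orthogonal to $B_{t-1}$. The transition is invariant under orthogonal maps that fix $B_{t-1}$. Given the past, we may therefore take $\xi$ uniform and independent of $(a,b)$.

Two orthonormal lists of equal length differ by an orthogonal map. So the law of $(a,b)$ depends only on the coordinates of the last $m$ directions in $B_{t-1}$. These coordinates and $(a,b)$ determine the coefficients of $B_t$ and the next set of coordinates. All coefficients can thus be generated in advance, independently of the $G_t$.

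**(ii)** For $Q\in O(d)$, replacing every $G_t$ by $QG_t$ replaces every $\theta_t$ by $Q\theta_t$. The law is therefore invariant, and each $\theta_t$ is uniform. ∎

### B.2 Proof of Theorem 1

Let $f_t(y)=|y|^k$ on $V_{t-1}$. In Lemma 2, take
$$I_t(y+ze_t)=(|y|^2+z^2)^j-\operatorname{Ext}f_t(y,z).$$
By induction, $U_t(x)=|x|^k$. In particular $U_t(\vartheta_t)=1$.

The extension of $I_t$ is the difference of the extensions of $|\cdot|^k$ from $E_t$ and from $V_{t-1}$. By Lemma 1(a), the second is a group average of the first, hence an orthogonal projection of it. With $r=\dim V_{t-1}\le m$, Lemma 1(b) gives $\|I_t\|_*^2=b_{r+1}-b_r$.

Up to a positive constant, $b_r$ is the product over $0\le i<j$ of $(r+2i)/(d-r+2i)$. Each factor is nonnegative, increasing and convex in $r\in[0,d)$, so the product is convex. Therefore $\|I_t\|_*^2\le b_{m+1}-b_m$.

Put $c_j=1/(b_{m+1}-b_m)>0$. If $\sum_tw_t=1$, Lemma 2 gives
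$$T\,\mathbb E\Big\|\sum_tw_tZ_{\theta_t}\Big\|^2\ge c_j .$$
For $w_t=1/T$ the left side is $v_j$. For general weights it is the coefficient of $\|g_j\|_2^2$ in the weighted version of (2). Finally,
$$\frac1{c_1}=(d-1)\Big(\frac{m+1}{d-m-1}-\frac m{d-m}\Big)=\frac1\rho .$$
∎

### B.3 Proof of Theorem 2

Let $j\ge2$. Since $v_j\ge0$, we may assume $10(j-1)m<d$. Then
$$\frac m{d-m}\le\frac{10m}{9d},\qquad \varepsilon:=\frac{(2j-1)m}{d-m}\le\frac{2j-1}{9(j-1)}\le\frac13 .$$

**Step 1: a bounded interpolant.** We use tensor powers and a rank bound, as in the usual proof of the Welch bounds [20]. Let $\Pi$ be the orthogonal projector of $(\mathbb R^T)^{\otimes j}$ onto the span of $\vartheta_1^{\otimes j},\dots,\vartheta_T^{\otimes j}$. Define the form
$$q(x)=\langle x^{\otimes j},\Pi x^{\otimes j}\rangle,\qquad x\in\mathbb R^T.$$
Its coefficient tensor is the symmetrization of $\Pi$. Hence
$$0\le q(x)\le|x|^k,\qquad q(\vartheta_t)=1,\qquad\|q\|_F^2\le\operatorname{rank}\Pi\le T .$$
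We apply Lemma 2 with $I_t(y+ze_t)=q(y+ze_t)-q(y)$.

**Step 2: the norms.** Let $q_t$ be the sum of the monomials of $q$ whose variable of largest index is $x_t$. The $q_t$ are orthogonal in the Frobenius inner product, and $I_t$ is the restriction of $q_t$ to $E_t$. Restriction does not increase the Frobenius norm, so $\sum_t\|I_t\|_F^2\le T$. Since $\dim E_t\le m+1$, Lemma 1(c) gives
$$\sum_t\|I_t\|_*^2\le\frac T\gamma,\qquad 
\gamma=\prod_{i=0}^{j-1}\Big(1-\frac m{d-1+2i}\Big)\ge1-\frac{jm}{d-m}.$$

**Step 3: the errors do not accumulate.** Put $\kappa=\varepsilon/(1-\varepsilon)$, so that $(1+\kappa)\varepsilon=\kappa$. We claim that for every $t$,
$$|U_t(x)-q(x)|\le\kappa|x|^k\qquad(x\in E_t).$$
Assume the corresponding bound for $U_{t-1}$ on $V_{t-1}$, which is trivial when $t=1$. Then $|U_{t-1}(y)|\le(1+\kappa)|y|^k$ on $V_{t-1}$. For $x=y+ze_t$, recursion (5) reads
$$U_t(x)-q(x)=\big[U_{t-1}(y)-q(y)\big]+\big[\operatorname{Ext}(U_{t-1}|_{V_{t-1}})(y,z)-U_{t-1}(y)\big].$$
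By Lemma 1(d), its absolute value is at most
$$\kappa|y|^k+(1+\kappa)\varepsilon\,(|x|^k-|y|^k)=\kappa|x|^k.$$
This proves the claim. In particular, $U_t(\vartheta_t)\ge1-\kappa>0$.

**Step 4: conclusion.** Lemma 2 gives $v_j\ge\gamma(1-\kappa)^2$. For $\varepsilon\le1/3$,
$$1-(1-\kappa)^2=\varepsilon\,\frac{2-3\varepsilon}{(1-\varepsilon)^2}\le\frac94\,\varepsilon .$$
Therefore
$$1-v_j\le\Big(j+\frac94(2j-1)\Big)\frac m{d-m}\le\frac{35}4(j-1)\cdot\frac{10m}{9d}\le\frac{10(j-1)m}d .$$
The first bound on $\Sigma_T$ follows from (1), (2) and $v_1\ge\rho$. The second follows from $1-\rho\le2m/d$ and $\|g_1\|_2^2\le\mathcal V(g)$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

Let $N=d-m$. Start the chain from a uniformly random orthonormal list $\theta_{1-m},\dots,\theta_0$. This leaves the law of $\theta_1,\theta_2,\dots$ unchanged and makes the sequence stationary.

**Theorem 3(i).** In degree two, $Z_\theta$ is identified isometrically with $(\theta\theta^\top-I/d)/\sqrt{1-1/d}$ in the Frobenius norm. Given the past, the mean of $\theta_t\theta_t^\top$ is $(I-\sum_{i=1}^m\theta_{t-i}\theta_{t-i}^\top)/N$. Thus
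$$M_t=Z_{\theta_t}+\frac1N\sum_{i=1}^mZ_{\theta_{t-i}}$$
are martingale differences, with $\|M_t\|^2=(1-1/N)/(1-1/d)$. The sum $\sum_{t=1}^TM_t$ differs from $(d/N)S$ by a vector of norm at most $m(m+1)/N$. Hence
$$v_1\to\frac{N^2}{d^2}\cdot\frac{1-1/N}{1-1/d}=\rho.$$

**Theorem 3(ii).** Given the chain, let $\omega$ be uniform on the unit sphere of $\theta_0^\perp$, and put $\zeta=\theta_0+\mathrm i\omega$. For the bilinear dot product, $\zeta\cdot\zeta=0$. Laplace's formula $Z_{\theta_0}(x)=\mathbb E_\omega(x\cdot\zeta)^{2j}$ gives
$$\mathbb E\,P_{2j}(\theta_0\cdot\theta_t)=\mathbb E\,\tilde u_t^{\,j},\qquad\tilde u_t=(\theta_t\cdot\zeta)^2 .$$

If $\theta$ is uniform on $\mathbb S^{N-1}$, then $\mathbb E(\theta\cdot w)^{2l}=\mathbb E[\beta^l]\,(w\cdot w)^l$ with $\beta\sim\mathrm{Beta}(\frac12,\frac{N-1}2)$. This is a polynomial identity in $w$, so it holds for complex $w$. Apply it to the projection $w$ of $\zeta$ onto the complement of the last $m$ directions, for which $w\cdot w=-\sum_{i=1}^m\tilde u_{t-i}$. By induction on $t$, the sequence $(\tilde u_t)$ has the same mixed moments as the real sequence
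$$u_t=-\beta_t\sum_{i=1}^mu_{t-i}\quad(t\geq 1),\qquad u_0=1,\qquad u_{-i}=-(\theta_{-i}\cdot\omega)^2\quad(1\le i<m),$$
where the $\beta_t$ are independent copies of $\beta$.

Let $r_t=-\sum_{i=0}^{m-1}u_{t-i}$. The numbers $r_t,u_t,\dots,u_{t-m+1}$ sum to zero, and their absolute values sum to $2$ at $t=0$. The update
$$u_{t+1}=\beta_{t+1}r_t,\qquad r_{t+1}=(1-\beta_{t+1})r_t+u_{t-m+1}$$
does not increase the sum of absolute values. Hence $|u_t|\le1$, and for every $j\ge2$,
$$|v_j-1|\le2A^2,\qquad A^2:=\sum_{t=1}^T\mathbb Eu_t^2 .$$

The terms of $r_t$ with nonpositive index contribute at most $1$ in absolute value, and they are absent for $t\ge m$. Also $\mathbb Eu_{t+1}^2=\mathbb E\beta^2\,\mathbb Er_t^2$ and $\mathbb E\beta^2=3/(N(N+2))$. Minkowski's inequality gives
$$A\le\frac{\sqrt3}N\big(\sqrt m+mA\big).$$
If $m\le d/8$, then $\sqrt3\,m/N<1/4$ and $N\geq 7d/8$. Therefore $A^2\le16m/(3N^2)\le7m/d^2$. ∎

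**Corollary 1.** Part (i) follows from Theorems 1 and 3(i).

The lower bound in (ii) follows from Theorem 2 and $\|g_1\|_2^2\le\mathcal V(g)$. For the upper bound, note that $d\ge8$. The sliding window therefore has $v_j\le\rho+2m/d+14m/d^2\le\rho+4m/d$ for $j\ge2$. Now use (1), (2) and $v_1\to\rho$.

For (iii), two distinct Dirac masses give a nonconstant quadratic $g$, for which $\Sigma_T\ge\rho\,\mathcal E(g)$ by Theorem 1. Conversely, $\mathcal E(g)\ge\|g_1\|_2^2+2\sum_{j\ge2}\|g_j\|_2^2$, so the sliding window satisfies
$$\frac{\Sigma_T}{\mathcal E(g)}\le\max\Big\{v_1,\ \frac{1+14m/d^2}2\Big\}.$$
The second entry is below $3/4\le\rho$, and the first tends to $\rho$. ∎

### B.5 Proof of Theorem 4

Fix $j$. Let $\delta_j=-\min_{[-1,1]}P_{2j}$, which lies in $(0,1)$, and let $\lambda_t=\mathbb E P_{2j}(\theta_t\cdot\theta_{t-1})\ge-\delta_j$. By the Funk–Hecke formula, the conditional mean of $Z_{\theta_t}$ given the past is $\lambda_tZ_{\theta_{t-1}}$. Thus
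$$Y=Z_{\theta_1}+\sum_{t=2}^T\frac{Z_{\theta_t}-\lambda_tZ_{\theta_{t-1}}}{1+\lambda_t}$$
is a sum of martingale differences, and
$$\mathbb E\|Y\|^2=1+\sum_{t=2}^T\frac{1-\lambda_t}{1+\lambda_t}\le T\,\frac{1+\delta_j}{1-\delta_j}.$$
The numbers $a_t=\mathbb E\langle Y,Z_{\theta_t}\rangle$ satisfy $a_1=1$ and $a_t=\lambda_ta_{t-1}+1-\lambda_t$, so they all equal $1$. The Cauchy–Schwarz inequality gives $v_j\ge(1-\delta_j)/(1+\delta_j)$.

The explicit polynomials $P_2$ and $P_4$ give
$$\delta_1=\frac1{d-1},\qquad\delta_2=\frac6{(d-1)(d+4)}\le\delta_1.$$
We use two classical facts, valid for $d\ge3$. The successive local extrema of $P_k$ decrease in absolute value as the argument goes from $1$ to $0$ [19, Theorem 7.33.1]. The absolute value of the interior extremum nearest to $1$ decreases with $k$ [18]. Together they give $\delta_j\le\delta_2$ for $j\ge2$. Hence $v_j\ge(1-\delta_1)/(1+\delta_1)=1-2/d$ for all $j$, which proves the first claim.

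For oMSW, $v_1\to1-2/d$ by Theorem 3(i). Its covariance at lag $t$ in degree $2j$ is $P_{2j}(0)^t$, and $|P_{2j}(0)|\le3/(d^2-1)$ for $j\ge2$. So its coefficients satisfy $v_j\le(d^2+2)/(d^2-4)$ for $j\ge2$. Comparing the two chains term by term in (2) gives the factor
$$\frac{d^2+2}{d^2-4}\cdot\frac{1+\delta_2}{1-\delta_2}\le1+\frac C{d^2}.$$
∎

### B.6 Proof of Theorem 5

Part (i) follows from Theorem 1. For (ii), we implement stratified sampling [9] with $d-1$ stored vectors. Let $n=2^\ell$.

**Construction.** In the first $d-1$ steps, output and store orthonormal vectors $f_1,\dots,f_{d-2},u$. The vectors $f_i$ are kept forever. Let $F$ be their span. Partition the unit ball of $F$, in these coordinates, into $n^{d-2}$ cells of equal volume and diameter at most $C_d/n$. Such partitions exist by [7].

At each later step, $\xi_t$ is one of the two unit normals to $u$ in the plane $F^\perp$. The chain can therefore rotate $u$ by any prescribed angle, but with a random sign.

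Spend $n$ steps on each cell. At step $i=0$, keep $u$. At step $i=1,\dots,n-1$, rotate it by $\pi/2^{h}$, where $2^h$ is the largest power of two dividing $i$. This is a version of the van der Corput ordering.

Whatever the signs, the $n$ positions of $u$ form a regular $n$-gon. Indeed, suppose that every run of $2^h$ positions starting at a multiple of $2^h$ forms a regular $2^h$-gon. The two halves of such a run of length $2^{h+1}$ are joined by a rotation of $\pm\pi/2^h$, so together they form a regular $2^{h+1}$-gon.

At each step, output $y+s\tilde u$. Here $y$ is uniform in the current cell, $s=\sqrt{1-|y|^2}$, and $\tilde u$ is $u$ rotated by an independent uniform angle in $[-\pi/n,\pi/n]$.

**Variance.** Under the uniform law on $\mathbb S^{d-1}$, the component in $F$ is uniform in the ball, and the direction in $F^\perp$ is independent and uniform. Condition on all the $G_t$. The last $n^{d-1}$ outputs are then independent, one from each part of a partition of the sphere into sets of equal measure. Their sum has conditional mean $n^{d-1}\mathrm{SW}_p^p(\mu,\nu)$.

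For two points $x,x'$ in the same part, $|s^2-s'^2|\le C_d/n$. Also $|s-s'|^2\le\min\{|s^2-s'^2|,\ |s^2-s'^2|^2/s^2\}$. Hence
$$|x-x'|^2\le C_d\Big(\frac1{n^2}+\min\Big\{\frac1n,\frac1{n^2s^2}\Big\}\Big).$$
Under the uniform law, $s^2\sim\mathrm{Beta}(1,\frac{d-2}2)$ has bounded density near zero. The right side therefore has mean at most $C_dn^{-2}\log n$.

It follows that the sum of the last $n^{d-1}$ values has variance at most $C_d\operatorname{Lip}(g)^2n^{d-3}\log n$. The sum of the first $d-1$ values is uncorrelated with it and has variance at most $C_d\operatorname{Lip}(g)^2$. Dividing by $T=d-1+n^{d-1}$ gives the stated bound. ∎
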